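# The price of slow uniform mixing in retrospective change-point estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one change-point in a multivariate linear model with deterministic predictors of bounded variation. The noise is bounded and stationary on each side of the change, possibly with different laws. Its $\varphi$-mixing coefficients are bounded by an arbitrary sequence $\varphi_n\downarrow0$. We prove that, in a sufficiently long sample, the minimax accuracy of locating a nondegenerate jump of size $\delta$ is, up to constant factors,
$$\delta^{-2}e^{\Theta(G)}\ \text{observations},\qquad G=\sum_{1\le j\le\log_2(1/\delta)}\frac{\varphi_{2^j}}{\sqrt j}.$$
For example, the rate $(\log n)^{-\gamma}$ with $0<\gamma<1/2$ costs the factor $\exp\Theta\big((\log 1/\delta)^{1/2-\gamma}\big)$. The lower bound holds for binary observations whose two laws are known. The upper bound is attained by an estimate that uses neither $\delta$ nor $\varphi$. We also find the corresponding growth law for the largest variance of a sum of bounded stationary $\varphi$-mixing variables.

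## 1. Introduction

This paper concerns the accuracy of change-point estimation when the noise forgets its past slowly.

For independent observations the problem is well understood. Korostelev (1997) and Puhalskii and Spokoiny (1998) studied exact large-deviation risks. For a Gaussian shift of size $\delta$, the best probability of missing the change by more than $r$ observations decays exponentially in $r\delta^2$ (Verzelen et al., 2023). Yadav et al. (2026) give finite-sample lower bounds for general laws. For dependent noise, Lavielle and Moulines (2000) derived rates from an assumed bound on the variance of partial sums.

Brodsky and Darkhovsky (2011) considered linear models with $\psi$-mixing noise and imposed no mixing rate. For an error of $\epsilon N$ in a sample of size $N$, their Theorem 3 states a bound of the form
$$m_0(x)\exp\{-cNx^2/m_0(x)\},\qquad x\asymp\epsilon\delta. \tag{1}$$
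Here $m_0(x)$ is a lag beyond which $\psi$ is at most of order $x^2$. Their lower bound is also exponential in $N$, and in this sense they call (1) optimal. However, the loss $m_0(x)$ is of order $x^{-2/p}$ when $\psi(n)=n^{-p}$, and it is exponentially large for logarithmic mixing. Their lower bound concerns independent observations, so it cannot show whether any loss is necessary.

We determine the necessary loss under the weaker condition of $\varphi$-mixing. The known inequalities do not give it:

- For bounded stationary sequences, exponential convergence of averages needs no mixing rate (Schonmann, 1989).
- The Hoeffding-type inequality of Peligrad, Utev and Wu (2007) applies when $\sum\varphi_n/\sqrt n<\infty$.
- For slower mixing, the best published variance estimate known to us passes through the maximal correlation (Ibragimov, 1975; see Matsui, 2026). It gives $\operatorname{Var}S_n\le Cn\exp\big(C\sum_{j\le\log_2n}\sqrt{\varphi_{2^j}}\big)$.

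For $\varphi_n\asymp(\log n)^{-\gamma}$ with $\gamma<1/2$, the last exponent has order $(\log n)^{1-\gamma/2}$. We show that for bounded variables the correct order is $(\log n)^{1/2-\gamma}$.

Our goals are:

1) to prove a lower bound for the error probability that reflects the mixing rate;

2) to give an estimate whose loss has a logarithm of the same order, for every rate;

3) to show that an unbounded loss can occur even when the noise law is known and does not change.

Two earlier ideas guided the proofs. Our example uses votes over many time scales, as in Bramson and Kalikow (1993), with square-summable influences, as in Johansson and Öberg (2003). The upper bound is a non-Gaussian relative of the $H^{1/2}$ description of information-regular Gaussian sequences (Ibragimov and Rozanov, 1978).

Section 2 states the problem. Section 3 contains the lower bounds, Section 4 the upper bounds, and Section 5 the conclusions. The proofs are in the Appendix.

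## 2. Problem statement and general assumptions

### 2.1. General model

We observe
$$Y(n)=\Pi(n)X(n)+\nu_n\in\mathbb R^M,\qquad n=1,\dots,N.$$
Here $\Pi(n)=\mathbf a$ for $n\le\tau$ and $\Pi(n)=\mathbf b$ for $n>\tau$. The $M\times K$ matrices $\mathbf a,\mathbf b$ are unknown. The change-point $\tau$ lies in a known range $N_1\le\tau\le N_2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $*$ for transposition.

### 2.2. General assumptions

The $n$-th $\varphi$-mixing coefficient of a stationary sequence $\xi$ is
$$\sup\{|\mathbf P(B\mid A)-\mathbf P(B)|:\ A\in\sigma(\xi_t,t\le0),\ \mathbf P(A)>0,\ B\in\sigma(\xi_t,t\ge n)\}.$$
Fix a nonincreasing sequence $\varphi_n\in[0,1]$ tending to zero. Let $\mathcal S(\varphi)$ be the class of centered, strictly stationary sequences $(\xi_t)_{t\in\mathbb Z}$ with $|\xi_t|\le1$ whose $n$-th coefficient is at most $\varphi_n$ for all $n$. Fix also $\Lambda\ge1$.

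**A) Noise.** We have $\nu_n=\nu^-_n$ for $n\le\tau$ and $\nu_n=\nu^+_n$ for $n>\tau$, where $\nu^\pm\in\mathcal S(\varphi)$. The dependence between $\nu^-$ and $\nu^+$ is arbitrary.

**B) Predictors.** The vectors $X(n)\in\mathbb R^K$ are deterministic, their first coordinate is 1, and
$$|X(1)|+\sum_{n<N}|X(n+1)-X(n)|\le\Lambda .$$
All eigenvalues of $\sum_{n\le N_1}X(n)X(n)^*$ and of $\sum_{n>N_2}X(n)X(n)^*$ are at least $N/\Lambda$.

**C) Jump.** We have $|(\mathbf b-\mathbf a)X(n)|\ge\delta$ for all $n$, and $\|\mathbf b-\mathbf a\|\le\Lambda\delta$.

Throughout, $0<\delta\le1/8$, and $r$ is a positive integer with $2r+1\le N_2-N_1$. For predictors satisfying B), the minimax risk is
$$R(r,\delta)=\inf_{\tilde\tau}\ \sup\ \mathbf P\{|\tilde\tau-\tau|>r\}.$$
The supremum is over $\tau$ and over all noises and matrices satisfying A) and C).

For $x\ge1$ put
$$G(x)=\sum_{1\le j\le\log_2x}\varphi_{2^j}/\sqrt j .$$
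The $j$-th term is nonincreasing in $j$ and at most $j^{-1/2}$. Hence, for $x\ge2$ and $t\ge1$,
$$G(x)\le2\sqrt{\log_2x},\qquad G(x^3)\le6G(x),\qquad G(tx)\le G(x)+1+\log_2t. \tag{2}$$

## 3. Prior inequalities

**Theorem 1.** *For every $\varphi$, every design satisfying B), and all $\delta,r$ as above,*
$$R(r,\delta)\ge\tfrac1{81}\exp\big\{-600\,r\delta^2e^{-G(1/\delta)/35}\big\}.$$
*The bound already holds for one $\{0,1\}$-valued response with two independent regimes, whose laws depend on $\varphi,\delta$ and are known to the statistician.*

The proof is in Appendix A. In Theorem 1 the change affects the noise law as well as the mean. The next result shows that a loss remains when only the mean changes.

**Theorem 2.** *For every $\varphi$ and $\delta$ there is a strictly stationary scalar noise $\nu$, with mixing coefficients at most $\varphi_n$ and $\mathbf Ee^{\lambda\nu_n}\le e^{\lambda^2}$ for all $\lambda$, which has the following property. In the model $Y(n)=\delta\,\mathbb I(n>\tau)+\nu_n$, with $\delta$ and the law of $\nu$ known,*
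$$\inf_{\tilde\tau}\sup_\tau\mathbf P\{|\tilde\tau-\tau|>r\}\ge\tfrac15\exp\big\{-Cr\delta^2/(1+G(1/\delta))^2\big\},$$
*where $C$ is an absolute constant.*

The proof is in Appendix B. This noise is sub-Gaussian but not bounded.

## 4. Main results

### 4.1. Variance of partial sums

Write $S_n=\xi_1+\dots+\xi_n$.

**Theorem 3.** *There are an absolute constant $C_0$ and a constant $C_\varphi$ depending only on $\varphi$ such that, for all $n\ge1$,*
$$\tfrac1{8000}\,e^{G(n)/35}\le\sup_\xi\frac{\operatorname{Var}S_n}{n}\le C_\varphi\,e^{C_0G(n)} .$$
*The supremum is over scalar sequences in $\mathcal S(\varphi)$.*

In particular, every bounded stationary $\varphi$-mixing sequence satisfies $\operatorname{Var}S_n\le n\exp\big(o(\sqrt{\log n})\big)$. The proof is in Appendix C.

### 4.2. The estimate and its accuracy

Let $\hat{\mathbf a}$ and $\hat{\mathbf b}$ be the least squares estimates computed from the observations $n\le N_1$ and $n>N_2$, respectively. Let $\hat\tau$ minimize over $N_1\le k\le N_2$ the function
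$$Q(k)=\sum_{n\le k}|Y(n)-\hat{\mathbf a}X(n)|^2+\sum_{n>k}|Y(n)-\hat{\mathbf b}X(n)|^2 .$$

**Theorem 4.** *Under A)–C),*
$$\mathbf P\{|\hat\tau-\tau|>r\}\le C\exp\big\{-c\,r\delta^2e^{-C_1G(1/\delta)}\big\}.$$
*Here $C_1$ is absolute, and $c,C>0$ depend only on $\varphi,\Lambda,M$.*

The proof is in Appendix D. Let $r_*(\delta)$ be the least $r$ with $R(r,\delta)\le1/100$. Theorems 1 and 4 give the following.

**Corollary.** *There is $C'=C'(\varphi,\Lambda,M)$ such that, under B) and whenever $N_2-N_1\ge3C'\delta^{-2}e^{C_1G(1/\delta)}$,*
$$\tfrac1{3000}\,\delta^{-2}e^{G(1/\delta)/35}\le r_*(\delta)\le C'\delta^{-2}e^{C_1G(1/\delta)} .$$

For $\varphi_n\asymp(\log n)^{-\gamma}$, as $\delta\to0$, this reads:

| Mixing exponent | Loss $\delta^2r_*(\delta)$ |
|---|---|
| $0<\gamma<1/2$ | $\exp\Theta\big((\log1/\delta)^{1/2-\gamma}\big)$ |
| $\gamma=1/2$ | $(\log1/\delta)^{\Theta(1)}$ |
| $\gamma>1/2$ | $\Theta(1)$ |

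**Remark 1.** Since $\varphi_n\to0$, the loss is always $\exp\big(o(\sqrt{\log1/\delta})\big)$. Since $G(2^J)\ge\varphi_{2^J}\sqrt J$, any prescribed function of this form is exceeded when $\varphi_n$ decreases slowly enough.

**Remark 2.** The $\varphi$-coefficient is at most half the $\psi$-coefficient (Bradley, 2005). So for $\psi$-mixing noise under A)–C), Theorem 4 replaces the exponent $N\epsilon^2\delta^2/m_0$ in (1) by $N\epsilon\delta^2e^{-C_1G(1/\delta)}$. The lower bounds concern the class $\mathcal S(\varphi)$ and the noise of Theorem 2. We make no claim of sharpness within the smaller $\psi$-mixing class.

## 5. Conclusions

1. Under A)–C), the logarithm of the minimax loss due to dependence has the order of $G(1/\delta)$, up to an additive constant, for every mixing rate.

2. The same function governs the largest variance of bounded stationary $\varphi$-mixing sums.

3. The constants multiplying $G$ in our upper and lower bounds differ. The upper bounds use boundedness and stationarity within regimes. For a pure shift with an unchanged noise law, we prove only a loss of order at least $G^2$.

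# Appendix. Proofs of theorems

We use three standard facts.

- Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, where KL is the Kullback–Leibler divergence.
- The Bretagnolle–Huber inequality: $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009).
- Ibragimov's inequality: a function of the past and a function of the future separated by lag $m$ have correlation at most $2\sqrt{\varphi_m}$ in absolute value (Bradley, 2005, (1.13)).

By the second fact, if two models have change-points $2r+1$ apart, every estimate errs by more than $r$ with probability at least $\frac14e^{-\mathrm{KL}}$ under one of them.

## A. Proof of Theorem 1

We construct a cascade of hidden layers. Each layer at least doubles a small change in the mean of the next one, while the influences of the past add only in squares.

**Step 1: weights.** Fix an integer $J\ge0$. Put $t_k=\varphi_{2^{4k}}$ for $1\le k\le J$, put $t_{J+1}=0$, and let
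$$w_j=\frac12\sum_{k=j}^J\frac{t_k-t_{k+1}}{\sqrt k},\qquad A=\sum_{j=1}^Jw_j .$$
The vector $k^{-1/2}\mathbb I_{[1,k]}$ has norm 1. The triangle inequality therefore gives
$$\Big(\sum_{j\ge k}w_j^2\Big)^{1/2}\le t_k/2\le1/2. \tag{A.1}$$
Summation by parts gives
$$A=\tfrac12\sum_{k\le J}t_k(\sqrt k-\sqrt{k-1})\ge\tfrac14\sum_{k\le J}t_k/\sqrt k.$$
The terms of $G$ with $4k\le j\le4k+3$ sum to at most $2t_k/\sqrt k$. Hence
$$G(x)\le3+8A\quad\text{if }\log_2x<4J+4. \tag{A.2}$$

Starting from level 1, collect consecutive levels into groups $\mathcal J_1,\dots,\mathcal J_L$, closing a group as soon as its weight reaches 5. Discard the remaining levels. Then $L\ge A/6-1$, so under (A.2)
$$4^L\ge e^{G(x)/35}/16. \tag{A.3}$$

**Step 2: the cascade.** Let $Z^i_t$ be independent standard normal variables, with distribution function $\Phi$. Put $g=2\Phi-1$. For $0\le h\le2^{-J}$ define $V^i_t=Z^i_t+D^i_t$, where $D^{L+1}_t=h$ and, for $i=L,\dots,1$,
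$$D^i_t=\sum_{j\in\mathcal J_i}w_j2^{-j}\,g\Big(2^{-j}\sum_{l=1}^{4^j}V^{i+1}_{t-l}\Big).$$
The observed sequence is $B_t=\mathbb I(V^1_t>0)$. It is strictly stationary. Let $P_h$ denote the law of all the layers.

**Step 3: response of the mean.** Put $\mu_i(h)=\mathbf ED^i_t$. By symmetry $\mu_i(0)=0$. For fixed $Z$, each $D_t^i$ is nondecreasing in $h$.

For $j\in\mathcal J_i$, the argument of $g$ is a standard normal variable plus the independent variable
$$z=2^{-j}\sum_{l=1}^{4^j}D^{i+1}_{t-l}.$$
We have $|z|\le1$. Indeed, $|D^{i+1}_t|\le\sum_{k>j}2^{-k}=2^{-j}$ for $i<L$, and $h\le2^{-j}$. Averaging over the normal variable turns $g$ into $2\Phi(z/\sqrt2)-1$, whose derivative exceeds $2/5$ on $[-1,1]$.

Comparing the values at $h$ and at $0$ with the same $Z$, we get
$$\mu_i(h)\ge\frac25\Big(\sum_{j\in\mathcal J_i}w_j\Big)\mu_{i+1}(h)\ge2\mu_{i+1}(h). \tag{A.4}$$
Also $|D^1_t|\le1$, and $\Phi'>1/5$ on $[-1,1]$. Therefore
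$$\mathbf E_0B_t=\tfrac12,\qquad \mathbf E_hB_t\ge\tfrac12+2^Lh/5. \tag{A.5}$$

**Step 4: influence of the past.** Condition on the values $\omega$ of all layers at times $t\le0$. The future density is a product of unit-variance normal conditional densities with means $D^i_t$. The divergence between two such laws is half the expected sum of squared differences of these means.

Take two pasts $\omega,\omega'$ and the same future values. Level $j$ can differ only at times $t\le4^j$, and then by at most $2w_j2^{-j}$. The sequences $e_j=2^{-j}\mathbb I_{[1,4^j]}$ satisfy $\langle e_j,e_k\rangle=2^{-|j-k|}$, so
$$\Big|\sum_jx_je_j\Big|^2\le3\sum_jx_j^2. \tag{A.6}$$
Thus any set of levels contributes at most $6\sum w_j^2$ to the divergence, the sum being over that set. In particular, on any $n$ consecutive future times,
$$\mathrm{KL}\big(P_h(\cdot\mid\omega)\,\|\,P_{h'}(\cdot\mid\omega')\big)\le n(h-h')^2/2+3/2. \tag{A.7}$$

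**Step 5: mixing.** Fix a lag $n$. Let $i$ be the first layer containing a level with $4^j>n/2$, and put $i=L+1$ if there is none. The layers before $i$ look back by at most $\frac43\cdot\frac n2$ steps in total. Hence $(V^1_t)_{t\ge n}$ is a function of $(V^i_t)_{t\ge n/3}$ and of variables $Z^{i'}_t$ with $i'<i$ and $t\ge1$. The latter are independent of the past and of the layers from $i$ onward.

Apply Step 4 to layer $i$ at times $t\ge n/3$ and to all later layers at times $t\ge1$. This marginal law still has the product form, because layer $i$ does not enter the means of layers $i,i+1,\dots$. Only levels with $4^j\ge n/3$ contribute.

Let $k\ge1$ be the least integer with $4^k\ge n/3$. Then $n\le2^{4k}$. By Pinsker's inequality and (A.1), the total variation distance between the two conditional laws is at most
$$\Big(3\sum_{j\ge k}w_j^2\Big)^{1/2}\le\varphi_{2^{4k}}\le\varphi_n.$$
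The unconditional law is a mixture of conditional laws. So $V^1$ and $B$ have mixing coefficients at most $\varphi_n$.

**Step 6: two hypotheses.** Take $J=\lfloor\log_2(1/\delta)\rfloor-3$, so that $2^{-J}\ge8\delta$. By (A.5) and continuity, some $h\le5\delta2^{-L}$ gives $\mathbf E_hB_t=\frac12+\delta$. By (A.3),
$$h^2\le400\,\delta^2e^{-G(1/\delta)/35}.$$

Let the first response be $B$ under $P_0$ before the change, and an independent $B$ under $P_h$ after it. Let the other responses vanish. This is a change of intercept by $\delta$, and A) and C) hold.

Compare the change-points $\tau=N_1$ and $\tau+n$, where $n=2r+1\le3r$. Revealing all layers can only increase the divergence. Let $y_1,y_2,y_3$ denote their values on $[1,\tau]$, $(\tau,\tau+n]$ and $(\tau+n,N]$. By the chain rule, the divergence is at most
$$\mathbf E\,\mathrm{KL}\big(P_h(y_2)\,\|\,P_0(y_2\mid y_1)\big)+\mathbf E\,\mathrm{KL}\big(P_h(y_3\mid y_2)\,\|\,P_h(y_3)\big).$$
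Each law here is a mixture over complete pasts. Joint convexity and (A.7) bound the sum by
$$nh^2/2+3\le600\,r\delta^2e^{-G(1/\delta)/35}+3.$$
Since $4e^3<81$, the theorem follows. ∎

## B. Proof of Theorem 2

Take $J$ as in Step 6, but put all levels into one group. Let $\nu_t=Z^1_t+D_t(Z^2)$ be the first layer for $h=0$. Step 5 did not use the weights of the groups, so it still applies. Since $D_t$ is symmetric, independent of $Z_t^1$, and $|D_t|\le1/2$, we have $\mathbf Ee^{\lambda\nu_t}\le e^{\lambda^2}$.

The means under the two hypotheses differ by $\delta\mathbb I_W$, where $W$ is an interval of length $n=2r+1$. For any $h$, compare the joint laws of $(Z^2+h\mathbb I_W,\ \nu+\delta\mathbb I_W)$ and $(Z^2,\nu)$. This gives
$$\mathrm{KL}\le\frac{nh^2}2+\frac12\sum_t\mathbf E\big(\delta\mathbb I_W(t)-\Delta_t\big)^2,\qquad\Delta_t=D_t(Z^2+h\mathbb I_W)-D_t(Z^2).$$

If $A<5$, take $h=0$. Then $\mathrm{KL}\le n\delta^2/2$ and $G(1/\delta)\le43$, which suffices.

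If $A\ge5$, the first inequality in (A.4) gives some $h\le5\delta/(2A)$ with $\mu_1(h)=\delta$. Since $0\le g'\le4/5$, we have $0\le\Delta_t\le2\delta$.

Suppose that $t$ and its $4^J$ predecessors lie in $W$. Then $\mathbf E\Delta_t=\delta$. Since $|g''|\le1$, the gradient of $\Delta_t$ is a combination of the normalized window indicators with coefficients at most $w_jh$ in absolute value. The Gaussian Poincaré inequality and (A.6) give
$$\operatorname{Var}\Delta_t\le3h^2\sum_j w_j^2\le h^2.$$

At most $2\cdot4^J$ other times contribute to the sum, and each contributes at most $4\delta^2$. Hence $\mathrm{KL}\le nh^2+1/16$. By (A.2), $1+G(1/\delta)\le9A$, and the theorem follows. ∎

## C. Proof of Theorem 3

### C.1. Lower bound

Use the cascade with $J=\lfloor\log_4n\rfloor$, and compare $h=0$ with $h=n^{-1/2}$. The sum $B_1+\dots+B_n$ depends on at most $3n$ values of the last layer and on variables whose law does not involve $h$. So the $\chi^2$-divergence between its two laws is at most $e^3-1$. By the Cauchy–Schwarz inequality, (A.5) and (A.3),
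$$\operatorname{Var}_0\sum_{t\le n}B_t\ge\frac{(n2^Lh/5)^2}{e^3-1}\ge\frac{n\,e^{G(n)/35}}{8000}.$$

### C.2. A conditional mean inequality

Part (a) of the next lemma is a standard Ottaviani-type estimate (cf. Peligrad, 1985). Part (b) is linear in the mixing coefficient, which is what we need.

**Lemma 1.** *Let $x_1,\dots,x_n$ be centered real variables adapted to a filtration $(\mathcal F_l)_{l\in\mathbb Z}$, with $|x_k|\le H$. Suppose that*
$$|\mathbf P(B\mid\mathcal F_l)-\mathbf P(B)|\le\varepsilon\le1/100$$
*for all $l$ and all $B\in\sigma(x_k,k\ge l+m)$. Put $T=\sum_kx_k$. Let $\sigma$ be the largest $L^2$ norm of a sum of the $x_k$ over an interval. Then:*

*(a) $\mathbf P\{\max_l|x_1+\dots+x_l|>20\sigma+mH\mid\mathcal F_{1-m}\}\le1/40$;*

*(b) $|\mathbf E(T\mid\mathcal F_{1-m})|\le C\varepsilon(\|T\|_2+mH)$, with $C$ absolute.*

*Proof.* (a) Let $\theta$ be the first time the threshold is exceeded, and let $\theta=\infty$ if it never is. On $\{\theta=l\}$, Chebyshev's inequality and mixing give $|\sum_{k\ge l+m}x_k|\le10\sigma$ with conditional probability at least $49/50$. In that case $|T|>10\sigma$. Hence
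$$\mathbf P(\theta<\infty)\le\tfrac{50}{49}\cdot\tfrac1{100}.$$
Conditioning on $\mathcal F_{1-m}$ adds at most $1/100$.

(b) Put
$$d=\max_{l\ge1-m}\Big\|\mathbf E\Big(\sum_{k\ge l+m}x_k\Bigm|\mathcal F_l\Big)\Big\|_\infty .$$
Fix $l$ and put $T'=\sum_{k\ge l+m}x_k$. Define $\theta$ as in (a) for this sum. Let $T''$ be the part of $T'$ with indices at most $\theta+m-1$.

The variable $T''$ depends only on $(x_k)_{k\ge l+m}$, and $|T''|\le20\sigma+2mH$. Therefore
$$|\mathbf E(T''\mid\mathcal F_l)-\mathbf ET''|\le2\varepsilon(20\sigma+2mH).$$
Conditioning at time $\theta$ and using (a), we get $|\mathbf E(T'-T''\mid\mathcal F_l)|\le d/40$. Since $\mathbf ET'=0$, also $|\mathbf ET''|\le d/40$. Thus
$$d\le2\varepsilon(20\sigma+2mH)+d/20,$$
so $d\le43\,\varepsilon(\sigma+mH)$.

It remains to bound $\sigma$. Split $T$ into an initial sum, the next $m-1$ terms, and the rest. The first and last parts have correlation at most $1/5$ in absolute value. Hence every initial sum has norm at most $\frac32(\|T\|_2+mH)$, and $\sigma\le3(\|T\|_2+mH)$. ∎

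### C.3. Upper bound

Let $m_*$ be the first lag with $\varphi_{m_*}\le1/100$. Add to $\xi$ an independent sequence of independent symmetric signs, and call the result $\zeta$. Then $|\zeta_t|\le2$, the mixing bounds are preserved, and the variances of sums can only increase. Let $\Gamma(k)=\mathbf E\zeta_0\zeta_k$ and $\mathcal F_l=\sigma(\zeta_t,t\le l)$.

For $u\ge0$ put
$$q(u)=\sum_{k\in\mathbb Z}\Gamma(k)(\tanh u)^{|k|},$$
$$U_u=\frac1{\cosh u}\sum_{k\ge0}(\tanh u)^k\zeta_{-k},\qquad W_u=\frac1{\cosh u}\sum_{k\ge0}(\tanh u)^k\zeta_{k+1}.$$
The function $q$ is a Poisson integral of the spectral measure. The added signs give $q\ge1$, and $|\Gamma|\le4$ gives $q(u)\le4e^{2u}$. Summing geometric series, we obtain
$$\mathbf EU_uU_{u'}=\mathbf EW_uW_{u'}=\frac{q(u)+q(u')}{2\cosh(u-u')},\qquad \mathbf EU_uW_u=\frac12\frac{dq}{du}. \tag{C.1}$$

**Step 1: a rough bound.** The first $m_*-1$ terms of $W_u$ sum to at most $4m_*e^{-u}$ in absolute value. The rest has correlation at most $1/5$ with $U_u$. By (C.1),
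$$|dq/du|\le\tfrac25q+10m_*e^{-u}\sqrt q.$$
Consequently
$$|d\ln q/du|\le1/2\quad\text{for }u\ge\ln(100m_*). \tag{C.2}$$

**Step 2: many scales at once.** Let $\ln(100m_*)\le v\le v'\le2v$ and $m\ge m_*$. Put
$$y_u=U_u/q(u),\qquad T=\int_v^{v'}y_uW_u\,du .$$
By (C.1), $\mathbf ET=\frac12\ln\big(q(v')/q(v)\big)$.

We can write $T=\sum_{k\ge1}c_k\zeta_k$ with summable $\mathcal F_0$-measurable coefficients. They satisfy
$$|c_k|\le\bar c:=2\int_v^{v'}|y_u|e^{-u}du,\qquad\mathbf E\bar c\le2e^{-v}.$$

For deterministic coefficients, apply Lemma 1(b) to the terms with $k\ge m$, and bound the first $m-1$ terms directly. The resulting inequality holds almost surely for all $c$ in a countable dense subset of $\ell^1$ at once. By continuity it holds for all $c\in\ell^1$, and so for our random coefficients. Thus
$$|\mathbf E(T\mid\mathcal F_0)|\le C\varphi_m\,\mathcal N+Cm\bar c,\qquad\mathcal N^2=\int_v^{v'}\!\!\int_v^{v'}y_uy_{u'}\,\mathbf E(W_uW_{u'})\,du\,du'.$$
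By (C.1) and (C.2),
$$\mathbf E\mathcal N^2=\iint\frac{(q(u)+q(u'))^2}{4q(u)q(u')\cosh^2(u-u')}\,du\,du'\le\iint\frac{\cosh^2((u-u')/4)}{\cosh^2(u-u')}\,du\,du'\le Cv .$$
We conclude that, with an absolute constant $C$,
$$\ln\frac{q(v')}{q(v)}\le C\varphi_m\sqrt v+Cme^{-v}. \tag{C.3}$$

**Step 3: summation.** Put $m_i=2^{2^i}$ and $v_i=2\ln m_i$, so that $v_{i+1}=2v_i$. Apply (C.3) with $v=v_i$ and $m=m_i$, starting from the first $i$ with $m_i\ge100m_*$. Up to that point use $q(u)\le4e^{2u}$.

The errors $m_ie^{-v_i}=1/m_i$ are summable. Monotonicity of $\varphi$ gives
$$\sum_{i\le I}2^{i/2}\varphi_{m_i}\le2G(m_I).$$
Hence $q(\frac12\ln n)\le C'_\varphi e^{C_0G(n)}$.

Finally, at $u=\frac12\ln n$ the Poisson kernel equals
$$\big(n^{-1}\cos^2(\lambda/2)+n\sin^2(\lambda/2)\big)^{-1}.$$
The Fejér kernel $n^{-1}|\sum_{k=1}^ne^{ik\lambda}|^2$ is at most $\min\{n,\ 1/(n\sin^2(\lambda/2))\}$, so it is at most twice this Poisson kernel. Integrating against the spectral measure gives $\operatorname{Var}S_n\le2n\,q(\frac12\ln n)$. ∎

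## D. Proof of Theorem 4

**Lemma 2.** *Put $C_1=6C_0$. For scalar $\xi\in\mathcal S(\varphi)$, $0<y\le1/2$ and $n\ge1$,*
$$\mathbf P\Big\{\max_{k\le n}|S_k|\ge yn\Big\}\le100\exp\big\{-c_\varphi\,ny^2e^{-C_1G(1/y)}\big\}.$$

*Proof.* It suffices to treat $y$ below a constant depending on $\varphi$, since larger $y$ are covered by decreasing $c_\varphi$. Put $m=m_*$ and
$$\ell=\big\lceil160^2C_\varphi\,y^{-2}e^{C_1G(1/y)}\big\rceil,\qquad x=20\max_{k\le\ell}\|S_k\|_2+m.$$
For small $y$, (2) gives $\ell\le y^{-3}$ and $G(\ell)\le6G(1/y)$. Theorem 3 then gives $4(x+m)\le y\ell$.

Divide time into rounds. Each round skips $m-1$ terms and then starts a new sum. It ends when this sum exceeds $x$ in absolute value, which we call a *hit*, or when $\ell$ terms have been added.

By Lemma 1(a), each round is a hit with conditional probability at most $1/40$ given the past. During one round $S$ moves by at most $x+m$. A round without a hit lasts at least $\ell$ steps.

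Let $p=\lfloor n/\ell\rfloor$. We may assume $p\ge1$. On the event in question, at least $yn/(x+m)\ge4p$ rounds have begun by time $n$. At most $p$ of the first $4p-1$ rounds are not hits. So the first $4p$ rounds contain at least $2p$ hits. This has probability at most
$$2^{4p}40^{-2p}=100^{-p}\le100\,e^{-n/\ell}. \qquad ∎$$

For an interval $I$, let $\Omega(I)$ be the largest norm of a sum of the noise over a subinterval of $I$. By summation by parts and B), for every matrix $\mathbf d$,
$$\Big\|\sum_{n\in I}\nu_nX(n)^*\Big\|\le2\Lambda\,\Omega(I),\qquad\Big|\sum_{n\in I}\langle\mathbf dX(n),\nu_n\rangle\Big|\le2\Lambda\|\mathbf d\|\,\Omega(I).$$

Suppose that $\Omega([1,N_1])$ and $\Omega((N_2,N])$ are at most $\delta N/(8\Lambda^3)$. Then
$$\|\hat{\mathbf a}-\mathbf a\|,\ \|\hat{\mathbf b}-\mathbf b\|\le\delta/(4\Lambda),\qquad\|\hat{\mathbf b}-\hat{\mathbf a}\|\le2\Lambda\delta.$$
For $k>\tau$, using $|X(n)|\le\Lambda$ and C),
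$$\begin{aligned}Q(k)-Q(\tau)&=\sum_{\tau<n\le k}\Big(|(\mathbf b-\hat{\mathbf a})X(n)|^2-|(\mathbf b-\hat{\mathbf b})X(n)|^2+2\langle(\hat{\mathbf b}-\hat{\mathbf a})X(n),\nu_n\rangle\Big)\\&\ge(k-\tau)\delta^2/2-8\Lambda^2\delta\,\Omega((\tau,k]).\end{aligned}$$
The same calculation applies to $k<\tau$ with the interval $(k,\tau]$. Thus $\hat\tau=k$ forces $\Omega\ge\delta|k-\tau|/(16\Lambda^2)$ on the interval between $k$ and $\tau$.

Group the values of $k$ according to $2^pr<|k-\tau|\le2^{p+1}r$, $p\ge0$. An error larger than $r$ implies that $\nu^-$ or $\nu^+$ has $\Omega(I)\ge\delta|I|/(32\Lambda^3)$ on one of the following deterministic intervals $I$:

- two intervals of length $N$, containing $[1,N_1]$ and $(N_2,N]$ respectively;
- for each $p\ge0$, the two intervals of length $2^{p+1}r$ adjacent to $\tau$.

Here $\nu^\pm$ are used on all of $\mathbb Z$. On such an interval, some coordinate has an initial partial sum of absolute value at least $y|I|$, where $y=\delta/(64\Lambda^3\sqrt M)$.

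Apply Lemma 2 to each coordinate and each interval. By (2), $G(1/y)\le G(1/\delta)+C(\Lambda,M)$. Put $z=c\,r\delta^2e^{-C_1G(1/\delta)}$ with a suitable $c=c(\varphi,\Lambda,M)$. Since $r\le N$, the total probability is at most $C\sum_{p\ge0}e^{-2^pz}$. For $z\ge1$ this is at most a constant times $e^{-z}$. For $z<1$ the claimed bound holds after enlarging $C$. ∎
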